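# CONVERGENCE OF BOUNDED ITERATES FOR TAME OPTIMIZATION PROBLEMS WITH FUNCTIONAL INEQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Gonzaga, Polak and Trahan [1], building on Polak and Mayne [2], gave a feasible directions method for problems which can be written as

$$\min\{f(z)\mid \phi(z,\omega)\le 0\ \ \forall\omega\in\Omega\},\tag{1}$$

where $z\in\mathbb R^n$ and $\Omega$ is compact. Several functional and ordinary constraints are covered by taking for $\Omega$ a disjoint union of intervals and points. Their method replaces $\Omega$ by finer and finer meshes. Their main result, Theorem 3 of [1], states that, under six assumptions, the accumulation points of a certain subsequence of the iterates are Fritz John points.

The later global theory has kept this form. Panier and Tits [3] added a memory mechanism to prevent failures of convergence, and Polak [4] developed a general theory of adaptive discretization. These works, like the recent one of Bigi and Tomassini [5], describe accumulation points. Complexity bounds such as those of [6] concern residuals. Rates of convergence of the iterates have been obtained under convexity or second order conditions [7,8].

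For finitely many constraints, the Kurdyka-Łojasiewicz (KL) inequality [9,10,11] gives more. Bolte and Pauwels [12] proved that the bounded iterates of several SQP methods converge when the data are tame (definable in an o-minimal structure), the gradients are Lipschitz and a constraint qualification holds. Their argument does not carry over to a changing mesh. Each refinement may destroy feasibility and undo earlier descent. Moreover, a family of finite sets of unbounded cardinality is never definable, so the mesh cannot be absorbed into a tame merit function as a smoothing parameter can [13]. The method of [1] does in fact oscillate on a problem with polynomial data (Appendix B).

In this paper we give an algorithm which evaluates $\phi$ on finite meshes only and lets the distance it travels govern their refinement. We assume that $f$ is continuously differentiable and that $\phi$ and $\nabla_z\phi$ are continuous, and we prove the following.

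(i) If the data are tame, the family of refinement rules is adequate in the sense of Section II, and the iterates are bounded, then the entire sequence has finite length and converges to one stationary point (Theorem 3). Power rules are adequate for all semialgebraic and all analytic data. No Lipschitz condition on the gradients, constraint qualification, or condition on the maximizers of $\phi(z,\cdot)$ is required. If the qualification of [1] holds at the limit, the limit is a feasible Kuhn-Tucker point.

(ii) If, in addition, this qualification holds at the limit, the structure is polynomially bounded, and power rules and meshes of the natural size are used, then the distance to the limit decays like a power of the total number of evaluations (Theorem 4).

(iii) If the meshes of our algorithm are fixed in advance, convergence for all semialgebraic data holds exactly when their spacing shrinks faster than every power of the tolerance (Theorem 5). Without tameness, no algorithm which samples $\Omega$ finitely often per iteration can guarantee convergence to a Fritz John point, even under Assumptions 1-5 of [1] (Theorem 6).

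We know of no earlier result of type (i) for a discretization method for nonconvex semi-infinite problems.

## II. Definitions and Assumptions

**Assumption 1.** The set $\Omega\subset\mathbb R^d$ is nonempty and compact, $f$ is continuously differentiable, and $\phi$ and $\nabla\phi\triangleq\nabla_z\phi$ are continuous on $\mathbb R^n\times\Omega$. □

This assumption is in force throughout. Let
$$\psi(z)\triangleq\max_{\omega\in\Omega}\phi(z,\omega),\qquad \psi^+\triangleq\max\{0,\psi\},\qquad F\triangleq\{z\mid\psi(z)\le0\}.$$
For $\delta\ge0$ define

$$D_\delta(z)\triangleq\operatorname{co}\{\nabla\phi(z,\omega)\mid\phi(z,\omega)\ge\psi(z)-\delta\},\tag{2}$$

$$N_\delta(z)\triangleq\operatorname{co}\big(\{0\}\cup\{\nabla\phi(z,\omega)\mid\phi(z,\omega)\ge-\delta\}\big).\tag{3}$$

By Carathéodory's theorem and the compactness of $\Omega$, both maps have closed graphs as functions of $(z,\delta)$.

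As in [1], a point $z$ is *desirable* if it is feasible and satisfies the Fritz John condition

$$0\in\operatorname{co}\big(\{\nabla f(z)\}\cup\{\nabla\phi(z,\omega)\mid\phi(z,\omega)=0\}\big).\tag{4}$$

We call $z$ *stationary* if it is desirable, or if $\psi(z)>0$ and $0\in D_0(z)$. We call $z$ *regular* if $\psi(z)<0$ or $0\notin D_0(z)$. A regular stationary point is a feasible Kuhn-Tucker point. Assumption 4 of [1] says that every point is regular.

We refer to [14] for o-minimal structures on the real field. We use two basic facts. Sets described by first order formulas in definable sets are definable. A definable function on $(0,1]$ is continuous, and constant or strictly monotone, near $0$.

**Assumption 2.** There is an o-minimal structure in which, for every closed ball $B$, the restrictions of $f$ to $B$ and of $\phi$ to $B\times\Omega$ are definable. □

A *gauge* is a sequence of functions $\Gamma_1\ge\Gamma_2\ge\cdots>0$ on $(0,1]$ with $\Gamma_1(t)\le t$. It is *adequate* if every positive definable function on $(0,1]$ is bounded below near $0$ by some $\Gamma_\kappa$. There are two main examples.

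* The *power gauge* $\Gamma_\kappa(t)=t^\kappa$ is adequate exactly when the structure is polynomially bounded. This covers semialgebraic and subanalytic data, and in particular analytic data with $\Omega$ a finite union of boxes [14]. In such a structure, a positive definable function which tends to $0$ with $t$ is $O(t^\alpha)$ for some $\alpha>0$, as one sees by bounding its inverse from below.
* The gauge $\Gamma_\kappa(t)=1/\exp_\kappa(1/t)$, where $\exp_\kappa$ is the $\kappa$-fold exponential, is adequate for $\mathbb R_{\rm an,exp}$ [15].

An *$\eta$-mesh* is a finite subset of $\Omega$ which comes within $\eta$ of each point of $\Omega$. We suppose that such meshes can be generated. Given a mesh $\Omega_k$, we write $\psi_k(z)\triangleq\max_{\omega\in\Omega_k}\phi(z,\omega)$. A finite sequence of iterates is regarded as converging to its last point.

## III. An Algorithm Model

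The computation is divided into *levels*, each with a fixed mesh. There is a tolerance $\tau_k$ for the constraints and a separate tolerance $s_k$ for the cost.

**Algorithm Model**

*Data:* $z_0\in\mathbb R^n$.

*Step 0:* Set $k=0$, $s_0=1$, $y_{-1}=z_0$.

*Step 1:* Set $\tau_k=2^{-k}$. Select $\eta_k\in(0,\tau_k]$ and an $\eta_k$-mesh $\Omega_k$.

*Step 2:* Move from $y_{k-1}$ to a point $y_k$ in finitely many steps, possibly none, of total length $\ell_k$.

*Step 3:* Set $s_{k+1}=s_k$ or $s_{k+1}=s_k/2$. Increase $k$ by one and go to step 1. □

Note that $\tau_k\le s_k\le1$. Given a closed ball $B$, we fix a bound $G\ge1$ for $\|\nabla f\|$ on $B$ and for $\|\nabla\phi\|$ on $B\times\Omega$, and we set

$$e_k\triangleq\max_B(\psi-\psi_k),\qquad \delta_k\triangleq2G\eta_k+e_k.\tag{5}$$

Both sequences tend to zero. They appear only in the analysis.

We need two lemmas, which are proved in Appendix A. Let $u_1$ equal $\psi$ on $B$, let $u_2$ equal $f$ on $B\cap F$, and let both equal $+\infty$ elsewhere. The first lemma is a dyadic form of the KL inequality.

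**Lemma 1.** Under Assumption 2 there exist a finite set $V\subset\mathbb R$ containing $0$ and positive nondecreasing definable functions $w,\xi$ on $(0,1]$, with $\xi(r)\le r^2\le w(r)$, such that:

(a) $\operatorname{dist}(u_j(z),V)\le w(r)$ whenever $u_j$, $j=1,2$, has at $z$ a Fréchet subgradient of norm at most $4r$;

(b) the numbers $W_k\triangleq2^kw(2^{-k})$ are summable;

(c) $\sum_{k\ge0}2^k\min\{\xi(\tau),w(2^{-k})\}\le\tau^2$ for all $\tau\in(0,1]$. □

**Lemma 2.** Under Assumption 2 there is a positive definable function $\delta^*$ on $(0,1]$ such that, for $z\in B$, $0<\tau\le s\le1$ and $0\le\delta\le\delta^*(\tau)$:

(a) if $\operatorname{dist}(0,D_\delta(z))\le\tau$, then $\operatorname{dist}(\psi(z),V)\le2w(\tau)$;

(b) if $\psi(z)\le\delta$ and $\operatorname{dist}(0,\nabla f(z)+\tau^{-1}N_\delta(z))\le2s$, then $\operatorname{dist}(f(z),V)\le2w(s)$. □

The next theorem applies the KL inequality only to the original problem, and only at the ends of levels.

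**Theorem 1.** Let Assumption 2 hold. Suppose that the iterates of the model stay in $B$ and that every level has the following properties.

1) $\psi_k^+(y_k)\le\psi_k^+(y_{k-1})$, and $\ell_k=a_k+b_k$, where

$$0\le a_k\le4[\psi_k^+(y_{k-1})-\psi_k^+(y_k)]/\tau_k+\eta_k,\tag{6}$$

$$0\le b_k\le4[f(y_{k-1})-f(y_k)+Ga_k]/s_k.\tag{7}$$

2) If $\psi_k(y_k)>0$, then $\operatorname{dist}(0,D_{\delta_k}(y_k))\le\tau_k$.

3) If $s_{k+1}=s_k/2$, then $\psi_k(y_k)\le0$ and $\operatorname{dist}(0,\nabla f(y_k)+\tau_k^{-1}N_{\delta_k}(y_k))\le2s_k$.

Then there is a positive definable function $\eta^*$, depending only on the problem, $B$ and $G$, such that $\sum_k\ell_k<\infty$ whenever $\eta_k\le\eta^*(\tau_k)$ for all large $k$.

*Proof:* The modulus
$$\Theta(\eta)\triangleq\max\{|\phi(z,\omega)-\phi(z,\omega')|:z\in B,\ \|\omega-\omega'\|\le\eta\}$$
is definable and nondecreasing, tends to $0$ with $\eta$, and satisfies $e_k\le\Theta(\eta_k)$. Let $\eta^*(\tau)$ be half the supremum of those $\eta\in(0,\tau^2]$ for which $\Theta(\eta)\le\tau\xi(\tau)/2$ and $2G\eta+\Theta(\eta)\le\delta^*(\tau)$. For large $k$ we then have

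$$\eta_k\le\tau_k^2,\qquad e_k\le\tau_k^3/2,\qquad\sum_{l\ge k}e_l\le\xi(\tau_k),\qquad\delta_k\le\delta^*(\tau_k).\tag{8}$$

All indices below are taken sufficiently large.

We first sum the $a_k$. Let $v_k\triangleq\psi^+(y_k)$. Since $\psi^+-e_k\le\psi_k^+\le\psi^+$ on $B$, property 1 and (8) give

$$v_k\le v_{k-1}+e_k,\qquad a_k\le4(v_{k-1}-v_k)/\tau_k+3\tau_k^2.\tag{9}$$

The $e_k$ are summable, so $v_k$ converges to some $v^*$.

We also have $\operatorname{dist}(v_k,V)\le2w(\tau_k)$. If $\psi_k(y_k)>0$, this follows from property 2 and Lemma 2(a). Otherwise it holds because $v_k\le e_k\le w(\tau_k)$ and $0\in V$. Since $V$ is finite and $w(\tau_k)\to0$, we get $v^*\in V$ and $|v_k-v^*|\le2w(\tau_k)$. By (9),

$$a_k\le32W_{k-1}+3\tau_k^2,\tag{10}$$

and hence $\sum a_k<\infty$.

For the $b_k$ there are two cases.

*Case 1: $s_k$ is eventually constant.* The differences of $f$ in (7) telescope, and $f$ is bounded on $B$. Hence $\sum b_k<\infty$.

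*Case 2: $s_k$ is halved at infinitely many levels $k_0<k_1<\cdots$.* Then $s_{k_m}=2^{-m}\ge\tau_{k_m}$, and $s_k=2^{-m-1}$ for $k_m<k\le k_{m+1}$.

Let $j=k_m$. Property 3 gives $v_j\le e_j$. By (8) and (9), $v_k\le\xi(\tau_j)$ for all $k\ge j$. Letting $m\to\infty$ shows that $v^*=0$, so that also $v_k\le2w(\tau_k)$. Now (9) and Lemma 1(c) yield

$$\sum_{k>j}a_k\le\sum_{k>j}\Big[2^{k+2}\min\{\xi(\tau_j),2w(\tau_{k-1})\}+3\tau_k^2\Big]\le17\tau_j^2\le17\cdot4^{-m}.$$

Write $f_m\triangleq f(y_{k_m})$. Summing (7), we obtain

$$0\le\sum_{k_m<k\le k_{m+1}}b_k\le2^{m+3}\big(f_m-f_{m+1}+17G\,4^{-m}\big).$$

In particular, the bounded sequence $f_m$ has summable increases, and so converges to some $f^*$. Property 3 and Lemma 2(b) give $\operatorname{dist}(f_m,V)\le2w(2^{-m})$. As before, it follows that $|f_m-f^*|\le2w(2^{-m})$. Therefore

$$\sum_{k_m<k\le k_{m+1}}b_k\le32W_m+136G\,2^{-m},\tag{11}$$

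which is summable in $m$. □

## IV. The Implementable Algorithm

The inner iteration is assembled from known devices. The unequal scaling of cost and constraints is a form of Zoutendijk's push-off factors [16]. Retaining a constraint which blocks the line search follows [3]. Merging its gradient into one vector is the aggregation of Wolfe [17] and Kiwiel [18]. What is specific to our purpose is the pair of update rules in step 7, together with the cap on phase I steps in step 3.

**Algorithm I**

*Data:* $z_0\in\mathbb R^n$, $R>0$, a gauge $\{\Gamma_\kappa\}$.

*Step 0:* Set $i=k=0$, $s_0=1$, $\kappa=1$.

*Step 1:* Set $\tau_k=2^{-k}$, $\eta_k=\Gamma_\kappa(\tau_k)$, $\ell_k=0$. Select an $\eta_k$-mesh $\Omega_k$.

*Step 2:* Define the *pieces*
$$c_\omega(x)=[\phi(x,\omega)-\psi_k^+(z_i)]/\tau_k,\qquad\omega\in\Omega_k.$$
If $\psi_k(z_i)>0$ (phase I), these are all the pieces. Otherwise (phase II), add the piece $c_f(x)=[f(x)-f(z_i)]/s_k$. Let $H$ be the maximum of the pieces, so that $H(z_i)=0$. Let $p$ be any convex combination of gradients $\nabla c(z_i)$ of pieces with $c(z_i)\ge-\eta_k/\tau_k$.

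*Step 3:* If $\|p\|\le1$, go to step 7. Otherwise set $h=-p/\|p\|$. Set $\sigma=\min\{1,\eta_k+\psi_k(z_i)/\tau_k\}$ in phase I, and $\sigma=1$ in phase II.

*Step 4:* If $H(z_i+\sigma h)\le-\sigma\|p\|/4$, go to step 6.

*Step 5:* Let $c$ be a piece attaining $H(z_i+\sigma h)$. If $\sigma\le\eta_k$ and $\langle\nabla c(z_i),p\rangle\le\|p\|^2/2$, replace $p$ by the shortest vector in the segment $[p,\nabla c(z_i)]$ and go to step 3. Otherwise halve $\sigma$ and go to step 4.

*Step 6:* Set $z_{i+1}=z_i+\sigma h$, add $\sigma$ to $\ell_k$, increase $i$ by one and go to step 2.

*Step 7:* Set $y_k=z_i$. Let $\lambda$ be the weight of $\nabla c_f(z_i)$ in the convex combination $p$, with $\lambda=0$ in phase I.

* If $\lambda\ge1/2$, set $s_{k+1}=s_k/2$. Otherwise set $s_{k+1}=s_k$.
* If $\ell_k>R\,2^{-k/\kappa}$, increase $\kappa$ by one.

Increase $k$ by one and go to step 1. □

In step 2 one may take the shortest combination of the cost gradient (in phase II) and the gradients at the nearly active local maximizers, in the manner of [1]. A single gradient also suffices. Steps 3-5 need to remember only $p$ and $\lambda$, not the individual gradients.

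Below, $B(z,1)$ is the closed unit ball about $z$. The next lemma is proved in Appendix A.

**Lemma 3.** Let $z_i$ be an iterate of level $k$, and let $B\supset B(z_i,1)$. Let $r_k\in(0,\eta_k]$ be such that $\nabla f$ and every $\nabla\phi(\cdot,\omega)$ vary by at most $\tau_k/4$ between points of $B$ at distance at most $r_k$. Then, in steps 2-5 at $z_i$:

(a) every piece $c_\omega$ entering $p$ satisfies $\phi(z_i,\omega)\ge\psi_k^+(z_i)-2G\eta_k$;

(b) every trial step satisfies $\sigma\ge r_k/2$;

(c) $p$ is replaced at most $16(G/\tau_k)^4$ times. □

Such an $r_k$ exists by uniform continuity, so each iteration reaches step 6 or step 7 after finitely many operations.

Part (a) also describes the vector $p$, of norm at most $1$, with which a level ends. Let $B\supset B(y_k,1)$. If the level ends in phase I, then

$$\psi(y_k)>0,\qquad\tau_kp\in D_{\delta_k}(y_k).\tag{12}$$

If it ends in phase II, then

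$$\psi(y_k)\le e_k,\qquad p=\frac{\lambda}{s_k}\nabla f(y_k)+\frac{1-\lambda}{\tau_k}\,g_k.\tag{13}$$

Here, if $\lambda<1$, we have $g_k\in D_{\delta_k}(y_k)\cap N_{\delta_k}(y_k)$ and $\psi(y_k)\ge-\delta_k$. If $\lambda=1$, we take $g_k=0$.

We first record a result of the classical kind (cf. [3,4]), which does not use Assumption 2.

**Theorem 2.** Either some level never ends and $\|z_i\|\to\infty$, or $\{y_k\}$ is infinite and all its accumulation points are stationary.

*Proof:* By step 4, a phase I step of length $\sigma$ lowers $\psi_k$ by at least $\sigma\tau_k/4$. A phase II step lowers $f$ by at least $\sigma s_k/4$ and ends at a point with $\psi_k<0$. Thus, within a level, the phase I steps come first.

Suppose that level $k$ never ends. Then it contains infinitely many steps, and eventually one fixed function, $\psi_k$ or $f$, decreases by at least $\sigma\tau_k/4$ at each of them. If a subsequence of $\{z_i\}$ converged, the values of that function would converge, and so $\sigma\to0$. This contradicts Lemma 3(b) along the subsequence. Hence $\|z_i\|\to\infty$.

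Now let $y_k\to y^*$ along a subsequence, and let $B$ contain the corresponding balls $B(y_k,1)$. If infinitely many of these levels end in phase I, then (12) gives $\psi(y^*)\ge0$ and $0\in D_0(y^*)$. So $y^*$ is stationary.

Otherwise $\psi(y^*)\le0$. Divide (13) by $\lambda/s_k+(1-\lambda)/\tau_k$. This gives a convex combination of $\nabla f(y_k)$ and $g_k$, whose norm is at most $2\tau_k$ if $\lambda<1/2$ and at most $2s_k$ if $\lambda\ge1/2$. If the second case occurs infinitely often, then $s_k\to0$. Hence the combinations tend to zero.

Pass to a subsequence along which the weights and $g_k$ converge. If the weight of $\nabla f$ tends to $1$, then $\nabla f(y^*)=0$. If not, then $\psi(y^*)=0$ and $\lim g_k\in D_0(y^*)$. In both cases (4) holds. □

The next two lemmas are proved in Appendix A.

**Lemma 4.** If $B\supset B(z_i,1)$ for all $i$, then Algorithm I is an instance of the model with properties 1-3. □

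**Lemma 5.** If $\{z_i\}$ converges to a regular point, then $s_{k+1}=s_k/2$ for all large $k$. □

Theorem 2 and Lemmas 3-5 use nothing about the choice of $\eta_k$ except $0<\eta_k\le\tau_k$. We come to the main result.

**Theorem 3.** Let Assumptions 1 and 2 hold and let the gauge be adequate. If the sequence $\{z_i\}$ constructed by Algorithm I is bounded, then
$$\sum_i\|z_{i+1}-z_i\|<\infty,$$
and the entire sequence converges to a stationary point $z^*$. If $z^*$ is regular, it is a feasible Kuhn-Tucker point.

*Proof:* Choose $B$ containing all the balls $B(z_i,1)$. By Theorem 2 every level ends.

If $\kappa$ is eventually equal to a constant $\bar\kappa$, then step 7 shows that $\ell_k\le R\,2^{-k/\bar\kappa}$ for large $k$. So $\sum\ell_k<\infty$.

Otherwise $\kappa\to\infty$. Let $\eta^*$ be the function of Theorem 1. Since the gauge is adequate, $\Gamma_{\kappa^*}\le\eta^*$ near $0$ for some $\kappa^*$. For large $k$ we have $\kappa\ge\kappa^*$, and hence $\eta_k\le\eta^*(\tau_k)$. By Lemma 4 and Theorem 1, again $\sum\ell_k<\infty$.

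Thus $\{z_i\}$ converges. Its limit is also the limit of $\{y_k\}$, and is stationary by Theorem 2. □

**Theorem 4.** In the setting of Theorem 3, suppose that the structure is polynomially bounded, the power gauge is used, $|\Omega_k|=O(\eta_k^{-d})$, and $z^*$ is regular. Then $\kappa$ is eventually constant. Moreover, there are $C,\alpha>0$, depending on the problem and the run, such that the iterate $z$ held after $N\ge1$ evaluations of $f$, $\nabla f$, $\phi$ or $\nabla\phi$ satisfies
$$\|z-z^*\|\le CN^{-\alpha}.$$

*Proof:* Suppose that $\kappa\to\infty$. Then (10) and (11) apply, and by Lemma 5 the difference $k_m-m$ is eventually constant. The definable function $w(r)/r$ tends to $0$ by Lemma 1(b), so it is $O(r^\nu)$ for some $\nu\in(0,1]$. Hence $\ell_k=O(2^{-\nu k})$. Once $\kappa\ge2/\nu$ and $k$ is large, this gives $\ell_k\le R\,2^{-k/\kappa}$, so $\kappa$ stops increasing. This is a contradiction.

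Let $\bar\kappa$ be the final value of $\kappa$. Summing $\ell_l\le R\,2^{-l/\bar\kappa}$ over $l\ge k$ shows that the iterates of level $k$ lie within $O(2^{-k/\bar\kappa})$ of $z^*$.

It remains to count evaluations. The moduli of continuity of the gradients on $B$ are definable, and $\eta_k=\tau_k^{\bar\kappa}$ for large $k$. So in Lemma 3 we may take $r_k=\tau_k^K$ for some $K$ and all large $k$. Level $k$ then has at most $1+2\ell_k/r_k$ iterations. Each has at most
$$\big(1+16(G/\tau_k)^4\big)\big(2+\log_2(1/r_k)\big)$$
trial points. Each trial point, and each execution of step 2, costs $O(|\Omega_k|)$ evaluations.

Levels $0,\dots,k$ therefore use $O(2^{K'k})$ evaluations for some $K'>0$. The claim follows with $\alpha=1/(K'\bar\kappa)$. □

## V. Sharpness of the Results

In Theorem 4 the mesh spacing ends as a fixed power of the tolerance. The first result of this section shows that a schedule chosen in advance cannot achieve this. Both results are proved in Appendix B.

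**Theorem 5.** Let $q_k\ge k$ be given integers, and modify step 1 by setting $\eta_k=2^{-q_k}$.

(a) If $q_k/k\to\infty$, then bounded iterates have finite length and converge to a stationary point whenever Assumptions 1 and 2 hold with a polynomially bounded structure.

(b) Otherwise there is a semialgebraic problem in $\mathbb R^2$, satisfying Assumption 1 and with every point regular, on which the iterates computed with uniform meshes of spacing $\eta_k$ are bounded and do not converge, whatever $z_0$ is. □

The second result shows that Assumption 2 cannot simply be omitted. A *sampling algorithm* is any deterministic or randomized method which learns the functional constraint only through queries and makes finitely many of them before each iterate. A query at $\omega$ may return the whole function $\phi(\cdot,\omega)$.

**Theorem 6.** No sampling algorithm has iterates which converge almost surely to a desirable point on every problem in $\mathbb R^2$ with compact feasible set that satisfies Assumptions 1-5 of [1]. □

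## VI. Conclusions

For tame data, an adequate gauge and bounded iterates, the accumulation point theorem of [1] can be replaced by convergence of the entire sequence. The assumptions of [1] on the sets of maximizers are not needed. Its constraint qualification serves only to identify the limit as a Kuhn-Tucker point and to obtain a rate.

Two rules are responsible. The cost tolerance is reduced only at approximate Kuhn-Tucker points, and the mesh is refined faster whenever the iterates travel too far.

These results concern a modified algorithm, which the first example of Appendix B shows to be necessary. The exponent in Theorem 4 is not explicit, and we make no claim about practical speed.

## Appendix A. Proofs for Sections III and IV

Recall that $p$ is a Fréchet subgradient of $u$ at $z$ if $u(z)$ is finite and $u(x)\ge u(z)+\langle p,x-z\rangle+o(\|x-z\|)$. If $p_l$ is a Fréchet subgradient at $z_l$ and $(z_l,u(z_l),p_l)\to(z,u(z),p)$, then $p$ is a Clarke subgradient at $z$. We use the following published result.

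**Proposition 1** [10, Corollary 9(ii) and Theorem 11]. Let $u:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and definable, with bounded domain. Then $u$ has finitely many Clarke critical values. Also, there exist $\rho>0$ and a continuous increasing definable function $\chi$ on $[0,\rho)$, of class $C^1$ on $(0,\rho)$ and with $\chi(0)=0$, such that $\chi'(|u(z)|)\,\|p\|\ge1$ whenever $0<|u(z)|<\rho$ and $p$ is a Clarke subgradient at $z$. □

**Proof of Lemma 1.** Let $V$ consist of $0$ and the Clarke critical values of $u_1$ and $u_2$. Apply Proposition 1 to each $u_j-v$, $v\in V$, and let $\chi(t)$ be the sum of $2\sqrt t$ and the resulting functions. Then $\chi'(t)\ge t^{-1/2}$. Being definable, $\chi'$ is therefore decreasing on $(0,\rho]$ for some small $\rho>0$. For every Fréchet subgradient $p$ of $u_j$ at $z$,

$$\chi'(t)\|p\|\ge1\quad\text{if }t=\operatorname{dist}(u_j(z),V)\in(0,\rho].\tag{A1}$$

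Let $w(r)$ be the supremum of $r^2$ and of all the distances occurring in (a). Then $w$ is finite, definable and nondecreasing, and (a) holds.

Each $u_j$ is continuous on its compact domain. So if $u_j$ has Fréchet subgradients $p_l\to0$ at points $z_l$, every accumulation point of $u_j(z_l)$ lies in $V$. Hence $w(r)\to0$ as $r\to0$. Choose $\bar k$ with $w(2^{-\bar k})\le\rho$.

Let $k\ge\bar k$ and $0<t<w(2^{-k})$. Either $t<4^{-k}$, or $t$ is smaller than a distance to which (A1) applies with $\|p\|\le4\cdot2^{-k}$. In both cases $2^k\le4\chi'(t)$. Thus, for $0<e\le\rho$,

$$\sum_{k\ge\bar k}2^k\min\{e,w(2^{-k})\}=\int_0^e\ \sum_{k\ge\bar k,\ w(2^{-k})>t}2^k\,dt\le\int_0^e8\chi'(t)\,dt=8\chi(e).$$

Taking $e=\rho$ proves (b). The terms with $k<\bar k$ add at most $2^{\bar k}e$. Let $\xi(\tau)$ be the largest $e\in[0,\rho]$ with $8\chi(e)+2^{\bar k}e\le\tau^2$. This function is positive, nondecreasing, definable and at most $\tau^2$, and it satisfies (c). □

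**Proof of Lemma 2.** Consider the sets

$$P_\delta=\{(z,v)\mid z\in B,\ v\in D_\delta(z)\},$$

$$Q_{\delta,\tau}=\{(z,v)\mid z\in B,\ \psi(z)\le\delta,\ v\in\nabla f(z)+\tau^{-1}N_\delta(z)\}.$$

By Carathéodory's theorem they form definable families. For fixed $\tau$ they are compact, and they decrease to $P_0$ and $Q_{0,\tau}$ as $\delta\downarrow0$.

Hence, for small $\delta>0$, every point of $P_\delta$ is within $\tau^2/G$ of a point of $P_0$, and every point of $Q_{\delta,\tau}$ is within $\tau^2/G$ of a point of $Q_{0,\tau}$. (If $Q_{0,\tau}$ is empty, so is $Q_{\delta,\tau}$ for small $\delta$.) Let $\delta^*(\tau)$ be half the supremum of the $\delta\le1$ with this property. It is positive and definable.

If $(z',v')\in P_0$, then $v'$ is the gradient at $z'$ of a convex combination of functions $\phi(\cdot,\omega)$. This combination minorizes $\psi$ and equals it at $z'$. So $v'$ is a Fréchet subgradient of $u_1$ at $z'$.

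If $(z',v')\in Q_{0,\tau}$, then $v'$ is the gradient at $z'$ of a function $f+\sum\mu_l\phi(\cdot,\omega_l)$ with $\mu_l\ge0$ and $\phi(z',\omega_l)=0$. This function minorizes $f$ on $F$ and equals it at $z'$. So $v'$ is a Fréchet subgradient of $u_2$ at $z'$.

In case (a) we thus find $(z',v')\in P_0$ with $\|v'\|\le2\tau$ and $|\psi(z)-\psi(z')|\le\tau^2\le w(\tau)$. In case (b) we find $(z',v')\in Q_{0,\tau}$ with $\|v'\|\le3s$ and $|f(z)-f(z')|\le\tau^2\le w(s)$. Lemma 1(a) gives both conclusions. □

**Proof of Lemma 3.** Let $M=G/\tau_k$. Since $s_k\ge\tau_k$, the gradients of the pieces are bounded by $M$ on $B$, and they vary by at most $1/4$ over distances up to $r_k$. In particular $\|p\|\le M$.

(a) The claim is clear for the pieces chosen in step 2. A piece added in step 5 satisfies
$$c(z_i)\ge c(z_i+\sigma h)-M\sigma>-\sigma\|p\|/4-M\sigma\ge-2M\eta_k.$$

(b) Suppose that the test in step 4 fails with $\sigma\le r_k$. Since $c(z_i)\le0$, the mean value theorem gives a point $x\in[z_i,z_i+\sigma h]$ with $\langle\nabla c(x),h\rangle>-\|p\|/4$. As $\|p\|>1$,
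$$\langle\nabla c(z_i),h\rangle>-\|p\|/4-1/4>-\|p\|/2.$$
So the test in step 5 is passed, and $\sigma$ is not halved. The first trial step is at least $\eta_k\ge r_k$, which proves (b).

(c) Let $g=\nabla c(z_i)$ pass the test in step 5, and put $\theta=\|p\|^2/(8M^2)\in(0,1)$. Then
$$\|p+\theta(g-p)\|^2\le\|p\|^2-\theta\|p\|^2+4\theta^2M^2\le\|p\|^2-\frac1{16M^2}.$$
Initially $\|p\|^2\le M^2$, and the bound follows. □

**Proof of Lemma 4.** By Theorem 2 every level ends. Let $a_k$ and $b_k$ be the total lengths of its phase I and phase II steps. We use the decreases noted at the start of the proof of Theorem 2. They show that $\psi_k^+$ does not increase during the level.

A phase I step which ends with $\psi_k>0$ has length at most $4/\tau_k$ times the decrease of $\psi_k^+$. At most one phase I step ends with $\psi_k\le0$. It lowers $\psi_k^+$ by $\psi_k(z_i)$, and by step 3 its length is at most $\eta_k+\psi_k(z_i)/\tau_k$. This proves (6).

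Phase I raises $f$ by at most $Ga_k$, and phase II lowers it by at least $s_kb_k/4$. This proves (7).

Property 2 follows from (12). If $\lambda\ge1/2$, the level ends in phase II. By (13), the vector $s_kp/\lambda$ then has norm at most $2s_k$. It lies in $\nabla f(y_k)+\tau_k^{-1}N_{\delta_k}(y_k)$ because $s_k(1-\lambda)/\lambda\le1$. This is property 3. □

**Proof of Lemma 5.** Choose $B$ containing all the balls $B(z_i,1)$. Since the limit is regular, (12) shows that only finitely many levels end in phase I.

Consider the levels which end in phase II with $\lambda<1/2$. There is a $\gamma>0$ with $\|g_k\|\ge\gamma$ at all but finitely many of them. Otherwise the limit would satisfy $\psi\ge0$ and $0\in D_0$. By (13), at these levels,
$$\gamma\le\|g_k\|\le2\tau_k+G\tau_k/s_k\le(G+2)\tau_k/s_k.$$

The ratio $s_k/\tau_k$ is unchanged when $s_k$ is halved, and doubles otherwise. For large $k$ it can therefore double only while it is at most $(G+2)/\gamma$. So it doubles only finitely often. □

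## Appendix B. Examples

All three examples have $z=(x,t)\in\mathbb R^2$ and the form

$$\min\{t\mid x-1\le0,\ -x-1\le0,\ t-1\le0;\ A(x,\omega)-t\le0\ \ \forall\omega\in[0,1]\}.\tag{B1}$$

The three ordinary constraints belong to every mesh.

If $A\le0$, then every point is regular. Indeed, $x-1$ and $-x-1$ cannot both be nonnegative, and neither can $t-1$ and $A-t$. So no convex combination of gradients of nonnegative constraints vanishes.

We write $S(x)\triangleq x/\sqrt{1+x^2}$, so that $|S|<1$ and $S'>0$.

**Oscillation of the method of [1].** Let $A=-\beta^2(2+x\beta)$, where $\beta=\omega-1/3$. We claim that Algorithm II of [1], with the mesh spacing $1/q$ stated there, cannot produce both an infinite sequence $\{y_k\}$ and convergent iterates.

Suppose that it does. Its step 5 forces $|x|\le1$ in the limit. For $|x|<2$ the function $A(x,\cdot)$ is strictly unimodal, and for large $q$ its only local maximizer on the mesh is the point nearest to $1/3$. So step 2' of that algorithm is eventually idle, and every large $q$ yields some $y_k$.

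At this mesh point $\beta=-1/(3q)$ if $q\equiv1$, and $\beta=1/(3q)$ if $q\equiv2\pmod3$. The constraint gradient there is $(-\beta^3,-1)$.

If the constraint $x\operatorname{sgn}\beta-1\le0$ were not $\varepsilon$-active at $y_k$, the direction $(\operatorname{sgn}\beta,-|\beta|^3/2)$ would have inner product at most $-|\beta|^3/2$ with every gradient in the direction finding problem. Both optimality functions of [1] would then be at most $-|\beta|^6/16$. But at $y_k$ the one in use is $O(2^{-q})$ in absolute value.

Hence $x\operatorname{sgn}\beta\ge1-O(2^{-q})$ at $y_k$. Both signs occur infinitely often, which contradicts convergence.

**Proof of Theorem 5.** (a) In a polynomially bounded structure $\eta^*(\tau)\ge\tau^K$ near $0$ for some $K$. So $\eta_k\le\eta^*(\tau_k)$ for large $k$, and Lemma 4 and Theorems 1 and 2 apply.

(b) There is an integer $K\ge1$ with $q_k\le Kk$ for infinitely many $k$. Among these, select an increasing sequence of levels along which $q_k$ grows by at least $5$ each time.

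At the $j$-th selected level $k$, choose a mesh point $\omega_j$ so that the intervals $\omega_j+(-1)^j[\eta_k/4,\,3\eta_k/8]$ are nested in $[0,1]$. This is possible because each interval is at least four times as long as the next spacing. Let $\bar\omega$ be their common point.

The numbers $\beta_j=\omega_j-\bar\omega$ alternate in sign and satisfy $\eta_k/4\le|\beta_j|\le3\eta_k/8$. Every other mesh point of that level is at distance at least $5\eta_k/8$ from $\bar\omega$.

Let $\nu=1/(2K)$. Choose $\gamma\in(0,1)$ so small that
$$\gamma'\triangleq(1-\gamma)(5/8)^\nu-(1+\gamma)(3/8)^\nu>0,$$
and set
$$A(x,\omega)=-|\omega-\bar\omega|^\nu\big[1+\gamma S(x)\operatorname{sgn}(\omega-\bar\omega)\big].$$
The data are semialgebraic, Assumption 1 holds, and $A\le0$.

Here $\psi=\max\{|x|-1,\,t-1,\,-t\}$, and $\psi-\psi_k\le2\eta_k^\nu$ on all of $\mathbb R^2$. Since $\psi_k^+$ does not increase within a level,
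$$\psi^+(z_i)\le\psi^+(z_0)+2\sum_k\eta_k^\nu<\infty.$$
So the iterates are bounded.

Suppose that they converge. By Theorem 2 the limit is a Kuhn-Tucker point, and so has $t=0$. By Lemma 5, all late levels end with $\lambda\ge1/2$, and $s_k=O(2^{-k})$.

Consider a late selected level. The vector $s_kp/\lambda$ has norm at most $2s_k$. By Lemma 3(a), it is the sum of $(0,1)$ and a nonnegative combination of gradients of mesh constraints whose values at $y_k$ lie in $[-2G\eta_k,0]$. The constraint $t-1$ is not among these. Nor is any mesh point of $[0,1]$ other than $\omega_j$, since its value is lower than that at $\omega_j$ by at least $\gamma'\eta_k^\nu>2G\eta_k$. The vector is therefore
$$\big(\mu_+-\mu_--\mu\gamma|\beta_j|^\nu S'(x)\operatorname{sgn}\beta_j,\ \ 1-\mu\big),$$
where $\mu\ge0$ belongs to $\omega_j$ and $\mu_\pm\ge0$ to the constraints $\pm x-1$.

The second component gives $\mu\ge1/2$. Also $|\beta_j|^\nu\ge4^{-\nu}2^{-k/2}$, so $s_k=o(|\beta_j|^\nu)$, while $S'(x)$ is bounded away from zero. The first component then forces $\mu_+>0$ if $\beta_j>0$, and $\mu_->0$ if $\beta_j<0$. Thus $x\operatorname{sgn}\beta_j\ge1-2G\eta_k$ at $y_k$, which contradicts convergence. □

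**Proof of Theorem 6.** We use a resisting oracle in the manner of [19]. Let $b:[0,1]\to\mathbb R$ satisfy $b(0)=0$ and $b(2^{-m})=(-2)^{-m}$ for $m\ge0$, and be linear between consecutive nodes. Its slopes are $\pm3$.

Call a continuous $U:[0,1]\to[0,1]$ a *valley* if it first strictly decreases and then strictly increases. Let $P(U)$ be problem (B1) with
$$A(x,\omega)=-4U(\omega)+b(U(\omega))S(x).$$

For each $x$, the function $r\mapsto-4r+b(r)S(x)$ is strictly decreasing and vanishes at $0$. So $A\le0$, and $A(x,\cdot)$ is strictly unimodal. Hence $P(U)$ has a compact feasible set and satisfies Assumptions 1-5 of [1]. If $\min U=2^{-m}$, the Kuhn-Tucker conditions show that its only desirable point has $x=(-1)^{m+1}$.

Suppose that a sampling algorithm converges almost surely to a desirable point on every $P(U)$. Start from $U_1(\omega)=\frac12+|\omega-\frac12|$, with $\omega_1=\frac12$, $\omega_0'=1$ and $i_0=0$. Given a valley $U_m$ with minimum $2^{-m}$ at $\omega_m<\omega'_{m-1}$, proceed as follows.

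1. Choose $i_m>i_{m-1}$ such that, on $P(U_m)$, $|x_{i_m}-(-1)^{m+1}|<1/2$ with probability at least $1-2^{-m}$.
2. Choose $\omega_m'\in(\omega_m,\omega'_{m-1})$ such that $U_m(\omega_m')\le2^{1-m}$ and, with probability at least $1-2^{-m}$, no query made before iterate $i_m$ lies in $I_m\triangleq(\omega_m,\omega_m')$. This is possible because there are finitely many such queries.
3. Let $\omega_{m+1}$ be the midpoint of $I_m$. Let $U_{m+1}$ be the continuous function which equals $U_m$ outside $I_m$, equals $2^{-m-1}$ at $\omega_{m+1}$, and is linear on each half of $I_m$. It is again a valley.

The intervals $I_m$ are nested, their lengths tend to zero, and $|U_{m+1}-U_m|\le2^{1-m}$. So $U_m$ converges uniformly to a continuous function $U$, which equals $U_m$ outside $I_m$. For every $m$, $U$ is strictly decreasing on $[0,\omega_m]$ and strictly increasing on $[\omega_m',1]$. Hence $U$ is a valley.

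Run the algorithm on $P(U)$ and on $P(U_m)$ with the same random choices. The two runs agree until a query falls in $I_m$. Thus, on $P(U)$, the inequality $|x_{i_m}-(-1)^{m+1}|<1/2$ fails with probability at most $2^{1-m}$. By the Borel-Cantelli lemma it holds, almost surely, for all large $m$. So the iterates on $P(U)$ almost surely do not converge, which is a contradiction. □
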